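# Simplifying games maximally in quadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that removes decisions and observations from a Multi-Agent Influence Diagram (MAID) so that every Nash equilibrium of the smaller game is an equilibrium of the original. With $N$ nodes, $E$ edges and $D$ decisions it takes $O(DE)$ time, against $O(D^2N^2E)$ for the reasoning-pattern algorithm of Antos and Pfeffer. It removes everything their algorithm removes, and sometimes much more. Its correctness needs no assumption on recall. If the game has sufficient recall, the output is the unique smallest correct simplification that also has sufficient recall. The running time is essentially optimal under the $k$-Cycle hypothesis. If the simplified game need not have sufficient recall, deciding whether even one decision can be removed is NP-hard.

## 1 INTRODUCTION

Finding a Nash equilibrium is hard in general [Daskalakis et al. 2006], so it pays to shrink a game before solving it. MAIDs [Koller and Milch 2001] make this possible, because their graphs can show that an observation or a decision is of no use to its owner. Milch and Koller [2008] introduced the notion of sufficient recall and gave an algorithm for what they call the minimal safe removal of observation edges. Antos and Pfeffer [2008] alternated such pruning with the elimination of decisions that show none of the reasoning patterns of Pfeffer and Gal [2007]. Their main result is that this yields a correct and maximal simplification in time $O(D^2N^2E)$. There, "maximal" means that the algorithm's own rules remove as much as they can in whatever order they are applied. It does not rule out a better algorithm.

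This paper strengthens that result in two ways. The first concerns speed. We replace the nested phases by one monotone computation that takes $O(DE)$ time, which saves a factor of $DN^2$. It never tests for manipulation, signaling or revealing-denying, yet on every input it removes at least as much. We also show that no polynomial improvement on $DE$ is possible under a standard hypothesis of fine-grained complexity.

The second concerns the guarantees. We prove correctness for every MAID, including those in which an agent forgets and may change several of her rules at once. For games with sufficient recall we prove maximality against all competitors: any simplification that is correct for all parameters and preserves sufficient recall must keep every decision and every edge that ours keeps. Without the condition on the simplified game, the problem becomes NP-hard, even for inputs with perfect recall.

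The idea of deleting all observations and restoring those that fail a d-separation test belongs to Milch and Koller. We claim no novelty for the safety of this scheme under sufficient recall. The test comes from work on single-agent diagrams [Shachter 1998, Nilsson and Lauritzen 2000], and our maximality proof uses the completeness theorem of van Merwijk et al. [2022]. That theorem covers edges out of chance nodes in a single-agent diagram. We must also handle several agents, remembered decisions and the elimination of decisions. For forgetful agents, the closest work we know is that of Lee and Bareinboim [2020], who remove redundant observations by fixing their values. Our proof for that case uses this idea too.

## 2 PRELIMINARIES

A *MAID graph* $G$ is a directed acyclic graph of chance, decision and utility nodes. Utility nodes have no children. Every decision and utility node has an owner, and $\mathbf U_i$ is the set of utility nodes of agent $i$. A *parameterization* supplies finite domains, a conditional distribution for each chance node, and a real function of its parents for each utility node. A *strategy* gives each decision of an agent a rule, that is, a distribution over actions for each value of its parents. The agent's payoff is the expected sum of her utility nodes. In a *Nash equilibrium* no agent gains by changing her strategy.

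Edges into decisions are *information edges*. They form the set $I$, and $I_i$ consists of those entering decisions of $i$. For $F\subseteq I$, the graph $G[F]$ is $G$ without the edges of $I\setminus F$. We write $\mathrm{Pa}(d)$ for the parents of $d$ and $\mathrm{Fa}(d)=\mathrm{Pa}(d)\cup\{d\}$ for its family. Without a subscript these refer to the input graph. Each node is its own ancestor and descendant. We assume $N=O(E)$.

A walk may repeat nodes and edges. It is *$Z$-open* if, at each interior position, the node is a collider (both edges point to it) exactly when it belongs to $Z$. We use two standard facts. Nodes outside $Z$ are d-connected given $Z$ if and only if a $Z$-open walk joins them [Shachter 1998]. Also, $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph on the ancestors of $X\cup Y\cup Z$ [Lauritzen et al. 1990]. The moral graph joins any two nodes that lie in a common family.

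**Definition 1.** *Let $d\ne e$ be decisions of agent $i$. Then $d$* relies *on $e$ if a new parent $\hat e$ of $e$ is d-connected, given $\mathrm{Fa}(d)$, to a node of $\mathbf U_i$ that descends from $d$. The agent has* sufficient recall *if this relation is acyclic, and is* forgetful *otherwise. A graph has sufficient recall if all its agents do.*

Perfect recall implies sufficient recall, and sufficient recall guarantees that an equilibrium exists (see [Fox et al. 2023]).

**Definition 2.** *A* simplification *is a pair $(K,F)$, where $K$ is a set of decisions and $F$ is a set of information edges entering $K$. The simplified game has graph $G[F]$, and the decisions outside $K$ become uniform chance nodes. The simplification is* legitimate *if, for every parameterization, each Nash equilibrium of the simplified game, extended by uniform rules outside $K$, is a Nash equilibrium of the original.*

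This is the notion of Antos and Pfeffer, required of all parameterizations because the algorithms see only the graph. A strategy *respects* $(K,F)$ if it is available in the simplified game.

In a single-agent graph, an information edge $x\to d$ is *nonrequisite* if $\mathrm{Fa}(d)\setminus\{x\}$ d-separates $x$ from the utility nodes descending from $d$. Deleting nonrequisite edges one at a time, until none remains, gives the *minimal d-reduction* [Nilsson and Lauritzen 2000].

**Theorem 1** ([van Merwijk et al. 2022, Theorem 7]). *Take a single-agent graph with sufficient recall. If $x$ is a chance node and the information edge $x\to d$ is in the minimal d-reduction, then in some parameterization deleting this edge from the original graph strictly lowers the optimal payoff.*

## 3 SIMPLIFYING MAIDs

The algorithm grows a set $K$ of *live* decisions and a set $R$ of *requested* information edges. Let $F$ be the set of requested edges that enter live decisions. The *view* of agent $i$ is
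$$H_i=G[F\cup(R\cap I_i)].$$
An agent thus sees her own requests at once, while the others see a request only when its decision is live.

The *targets* $T_d$ of a decision $d$ of $i$ are the nodes of $\mathbf U_i$ that descend from $d$ in $H_i$. If $i$ is forgetful in $G$, we instead take $T_d=\mathbf U_i$. A *witness* for $x\to d$ is a $\mathrm{Fa}(d)$-open walk in $H_i$ from a node of $T_d$ to $x$.

---
**Algorithm 1** Simplification by restoration

**Input:** MAID graph $G$

1. determine which agents are forgetful
2. $K\leftarrow\emptyset$; $R\leftarrow\emptyset$
3. **repeat**
4. &emsp;**if** a decision $d$ of agent $i$ has a directed path to $\mathbf U_i$ in $H_i$ **then** add $d$ to $K$
5. &emsp;**if** an information edge has a witness **then** add it to $R$
6. **until** nothing can be added
7. **return** $(K,F)$

---

The set $\mathrm{Fa}(d)$ never changes, while views and targets only grow. A witness therefore remains a witness, and the output does not depend on the order of the steps. We denote the output by $(K^*,F^*)$ and put $G^*=G[F^*]$. Unless stated otherwise, $R$, $H_i$ and $T_d$ have their final values.

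### 3.1 Proof of correctness

We start with two lemmas about walks.

**Lemma 1.** *Let $d$ be a decision of agent $i$.*

1. *A witness for an edge into $d$ does not visit $d$, and $c\to d$ is in $R$ for each of its colliders $c$.*
2. *In $H_i$, the set $\mathrm{Fa}_{H_i}(d)$ d-separates $T_d$ from $\mathrm{Pa}(d)\setminus\mathrm{Pa}_{H_i}(d)$.*
3. *If $d\in K^*$, then all directed paths of $H_i$ from $d$ to $\mathbf U_i$, and all witnesses for edges into $d$, lie in $G^*$.*
4. *If $i$ has sufficient recall, then $H_i=G^*$.*

*Proof.* (1) A visit to $d$ would be a collider, preceded by a parent of $d$. That parent is not a utility node, so it would be an interior non-collider in $\mathrm{Fa}(d)$, which is impossible. Each collider $c$ is therefore a parent of $d$, and the part of the walk ending at $c$ is a witness for $c\to d$.

(2) Take a $\mathrm{Fa}_{H_i}(d)$-open walk from $T_d$ and stop it at the first omitted parent $x$ it visits. This is a witness for $x\to d$, so $x$ was not omitted.

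(3) Every node of a walk is an ancestor of a collider or an endpoint. By (1), every node of the paths and witnesses in question is thus an ancestor of $\mathbf U_i$ in $H_i$. Any decision of $i$ among these nodes is live, so its requested edges are in $F^*$.

(4) A decision of $i$ that is not live has no targets and requests nothing. □

**Lemma 2.** *Let $d\neq e$ be decisions of agent $i$, and let $u\in\mathbf U_i$ descend from $d$. Then $d$ relies on $e$ if either a directed path from $d$ to $u$ passes through $e$, or a $\mathrm{Fa}(d)$-open walk from $u$ to a parent of $d$ uses an edge into $e$.*

*Proof.* In the first case, the directed path from $\hat e$ through $e$ to $u$ avoids $\mathrm{Fa}(d)$.

In the second case, let the edge be $y\to e$. If the walk steps from $e$ to $y$, step to $\hat e$ instead and stop. If it steps from $y$ to $e$, it goes on along arrows until it meets a node of $\mathrm{Fa}(d)$, possibly $e$ itself. Turn round at that node, return to $e$ along the same edges, and step to $\hat e$. Either way we obtain a $\mathrm{Fa}(d)$-open walk from $u$ to $\hat e$. □

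For the next two lemmas, fix a parameterization, an agent $i$, and strategies of the other agents that respect $(K^*,F^*)$. We regard their decisions as chance nodes. The first lemma is the usual backward induction.

**Lemma 3.** *If $i$ has sufficient recall, she has a best response whose rules read only their parents in $H_i$.*

*Proof.* Order her decisions $d_1,\dots,d_m$ so that none relies on an earlier one. Suppose we have a best response in which $d_{j+1},\dots,d_m$ read only their parents in $H_i=G^*$, and put $d=d_j$. Let $L$ be $G^*$ together with all edges of $G$ into $d_1,\dots,d_{j-1}$.

By Lemma 2, the nodes of $\mathbf U_i$ descending from $d$ in $L$ are exactly $T_d$, and every $\mathrm{Fa}(d)$-open walk in $L$ from $T_d$ to a parent of $d$ lies in $G^*$. The proof of Lemma 1(2) then shows that the separation stated there also holds in $L$.

Let $P$ be the joint distribution when $d$ is made uniform. It factorizes over $L$. If the rule $\delta$ is used at $d$, the payoff is a constant plus
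$$\sum_z P(z)\sum_a\delta(a\mid z)\,\mathbb E_P\Big[\sum_{u\in T_d}u\ \Big|\ z,a\Big],$$
where $z$ ranges over the values of $\mathrm{Pa}(d)$ with positive probability. By the separation, the expectation depends on $z$ only through $\mathrm{Pa}_{G^*}(d)$. Some maximizing $\delta$ therefore reads only these parents. Repeat for $j=m,\dots,1$. □

A forgetful agent has no such order, and several of her rules must be changed together.

**Lemma 4.** *If $i$ is forgetful, she has a best response whose rules read only their parents in $H_i$.*

*Proof.* Write $H=H_i$. The agent faces the graph $G[F^*\cup I_i]$, which differs from $H$ only in edges entering her decisions. In this proof, "decision" means a decision of $i$.

Let $A$ be the set of ancestors of $\mathbf U_i$ in $H$, and let $\Gamma$ be the moral graph of $H$ restricted to $A$. For a decision $d\in A$, delete $\mathrm{Fa}_H(d)$ from $\Gamma$. Let $O_d$ be the union of the components that meet $\mathbf U_i$, and call the other components the *pockets* of $d$. For a pocket $B$, let $\partial B$ be its set of outside neighbors in $\Gamma$. We claim that
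$$B\text{ consists of ancestors of }d\text{ in }H,\qquad \partial B\subseteq\mathrm{Pa}_H(d).\tag{1}$$
The first part holds because a directed path from $B$ to $\mathbf U_i$ must meet $\mathrm{Fa}_H(d)$. For the second, suppose that $b\in B$ is adjacent to $d$. It is neither a parent nor a child of $d$, so they have a common child in $A$. A directed path from that child to $\mathbf U_i$ avoids $\mathrm{Fa}_H(d)$, which puts $b$ in $O_d$, a contradiction.

*Step 1: for a decision $d\in A$, no directed path of $G[F^*\cup I_i]$ leads from $O_d$ to $d$ with all its interior nodes outside $A$.*

Let $C$ consist of $O_d$ and all nodes reachable from it by a directed path of $H$ that stays outside $A$ after its first node. Thus $C\cap A=O_d$. Let $e$ be either $d$ or a decision outside $A$, and suppose that some $p\in\mathrm{Pa}(e)$ lies in $C$. We show that $\mathrm{Pa}_H(e)$ meets $C$.

This is clear if $p\in\mathrm{Pa}_H(e)$. Otherwise Lemma 1(2), with $T_e=\mathbf U_i$, says that $\mathrm{Fa}_H(e)$ separates $p$ from $\mathbf U_i$ in the moral graph of $H$ on the ancestors of $\mathbf U_i\cup\{p,e\}$. That graph contains a path inside $C$ from $\mathbf U_i$ to $p$, which runs through $O_d$ and then along arrows to $p$. The path avoids $e$, since $e$ is neither in $O_d$ nor an ancestor of $p$. So it meets $\mathrm{Pa}_H(e)$.

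Now suppose that a path as in Step 1 exists. By induction along it, each interior node has an $H$-parent in $C$ and so belongs to $C$. Then $d$ also has an $H$-parent in $C$. This is impossible, as $\mathrm{Pa}_H(d)\subseteq A\setminus O_d$.

*Step 2: discarding the nodes outside $A$.*

Take a best response. Represent each node outside $A$ as a function of its parents and independent noise. Fix this noise at a value for which the conditional payoff is at least the mean, and substitute the resulting functions into the rules of the decisions in $A$. All other nodes of $A$ already have their parents in $A$.

We obtain a Bayesian network on $A$, with no smaller payoff. By Step 1, each decision $d$ in it reads only $\mathrm{Pa}_H(d)$ and pockets of $d$. Call a collection of rules with this property *admissible*. By (1), admissible rules are compatible with any fixed topological order of $H$.

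*Step 3: discarding the pockets.*

Let $d$ be the earliest decision that reads one of its pockets, say $B$. Consider the nodes of $A$ whose $H$-families meet $B$. These families lie in $B\cup\partial B$. By (1) the nodes precede $d$, so they read only their $H$-parents. Let $\phi(b,s)\ge0$ be the product of their conditional probabilities, where $b$ is the value of $B$ and $s$ that of $\partial B$.

Any other node that reads part of $B$ is a decision $e$ with $\mathrm{Fa}_H(e)\cap B=\emptyset$. Since $B$ is connected, it lies in a single pocket $B'$ of $e$, and (1) gives $\partial B\subseteq B'\cup\mathrm{Pa}_H(e)$. It is therefore admissible for $e$ to read $\partial B$.

Multiply the conditional probabilities not included in $\phi$ by the total utility, and sum over the values of $A\setminus(B\cup\partial B)$. Call the result $\psi(b,s)$. It depends on $b$ only through the rules of the decisions $e$ just described. The payoff is $\sum_{b,s}\phi(b,s)\psi(b,s)$.

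Choose $g(s)$ to maximize $\psi(\cdot,s)$, and let every such $e$ use $g(s)$ in place of the true value of $B$. The new rules are admissible, and their payoff is
$$\sum_{b,s}\phi(b,s)\,\psi(g(s),s)\ \ge\ \sum_{b,s}\phi(b,s)\,\psi(b,s).$$
The decisions before $d$ are unchanged, and $d$ reads one pocket fewer. After finitely many repetitions, each decision in $A$ reads only its $H$-parents. Giving uniform rules to the decisions outside $A$ completes a best response. □

**Theorem 2.** *For every MAID graph, $(K^*,F^*)$ is legitimate.*

*Proof.* Take an equilibrium of the simplified game and an agent $i$. By Lemmas 3 and 4, she has a best response in the original game that reads only parents in $H_i$. Her decisions outside $K^*$ are not ancestors of $\mathbf U_i$ in $H_i$, so making them uniform does not change her payoff. The resulting best response respects $(K^*,F^*)$. Her equilibrium strategy does at least as well, so it is a best response too. □

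### 3.2 Proof of maximality

We first compare the output with that of Antos and Pfeffer. Their algorithm maintains a graph $L$, initially $G$, and repeats two operations.

*Pruning* disables all information edges. It then repeatedly enables an edge $x\to d$ if $x$ is d-connected, along enabled edges and given $\mathrm{Pa}_L(d)\setminus\{x\}$, to a utility node of the owner of $d$. The edges that stay disabled are deleted.

*Identification* eliminates a decision that has no reasoning pattern in $L$. To state the patterns, let $W(v,n)$ consist of the decision $n$ and those of its parents that do not descend from $v$, all taken in $L$. (Their pseudocode does not list $n$ in this set. We include it because the collider in the simplest revealing pattern would otherwise be blocked.) A decision $d$ of agent $i$ has a *direct effect* if it reaches $\mathbf U_i$ by a directed path through no other decision. The other patterns require a decision $n$, with owner $j$, that $d$ reaches by such a path and that is an ancestor of $\mathbf U_i$. They also require a path from $d$ to $\mathbf U_j$ that is not blocked by $W(d,n)$. The pattern is:

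- *manipulation*, if this path is directed;
- *revealing-denying*, if it starts with an edge out of $d$ and has a collider;
- *signaling*, if it starts with an edge into $d$, and the node $a$ where it first turns is d-connected to $\mathbf U_i$ given $W(a,d)$.

**Theorem 3.** *On every MAID graph, the algorithm of Antos and Pfeffer keeps all decisions of $K^*$ and all edges of $F^*$.*

*Proof.* Suppose that $L$ contains $G^*$ and that no decision of $K^*$ has been eliminated. We show that both operations preserve this.

For pruning, use induction on the order in which the edges of $F^*$ entered $R$. The witness that brought in $x\to d$ lies in $G^*$ by Lemma 1(3). Its information edges entered $R$ earlier, so they get enabled. Stopped at its first visit to $x$, it is open given $\mathrm{Pa}_L(d)\setminus\{x\}$ by Lemma 1(1). Hence $x\to d$ is enabled.

For identification we use the following fact.

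(∗) *If $x\to n$ is in $F^*$, agent $j$ owns $n$, and $v$ is an ancestor of $x$ in $G^*$, then $v$ is d-connected to $\mathbf U_j$ in $G^*$ given $W(v,n)$.*

To prove it, follow a witness for $x\to n$ and then go backwards along a directed path from $v$ to $x$. The non-colliders of this walk lie outside $W(v,n)$. Each collider $c$ is a parent of $n$ in $G^*$. If $c\notin W(v,n)$, replace it by the detour $c\to n\leftarrow c$. The result is $W(v,n)$-open.

Now let $d\in K^*$ belong to $i$, and take a directed path in $G^*$ from $d$ to $\mathbf U_i$. If it passes through no other decision, $d$ has a direct effect. Otherwise let $n$ be the next decision on it, with owner $j$. By (∗) with $v=d$, some path of $G^*$ from $d$ to $\mathbf U_j$ is not blocked by $W(d,n)$. It remains unblocked in $L$. If it starts with an edge out of $d$, we have manipulation or revealing-denying. Otherwise its first edge enters $d$ and is in $F^*$. Applying (∗) to that edge, with $v$ the node where the path first turns, gives signaling. So $d$ is not eliminated. □

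We now compare the output with an arbitrary legitimate simplification $(K',F')$. Let $J_i$ be the single-agent graph obtained from $G[F'\cup I_i]$ by turning the other agents' decisions into chance nodes and deleting their utility nodes.

**Lemma 5.** *In every parameterization of $J_i$, some optimal strategy respects $(K',F')$.*

*Proof.* Suppose that the optimum over strategies respecting $(K',F')$ is strictly below the unrestricted optimum. Both optima are continuous in the parameters. We may therefore assume that each eliminated decision $x$ of another agent, which is a root of $J_i$, has positive rational probabilities.

Write $x=f(\tilde x)$ with $\tilde x$ uniform on a finite set. Replace $x$ by $\tilde x$, and let its chance and utility children apply $f$. Neither optimum falls, since the agent can apply $f$ too. Neither rises. Indeed, $\tilde x$ can be generated from $x$ and an independent random choice of one preimage for each value of $x$. Conditioning on that choice turns a new strategy into an old one with the same restrictions.

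Now give all other agents utility zero, and let their remaining decisions follow the given conditional distributions. Let $i$ play her best strategy among those respecting $(K',F')$. This is an equilibrium of the simplified game but not of the original, contradicting legitimacy. □

**Theorem 4.** *If $G$ has sufficient recall, then so does the game simplified by $(K^*,F^*)$. Moreover, $K^*\subseteq K'$ and $F^*\subseteq F'$ for every legitimate $(K',F')$ whose simplified game has sufficient recall.*

In particular, if each agent has one decision, $(K^*,F^*)$ is contained in every legitimate simplification.

*Proof.* Suppose that $d$ relies on $e$ in $G^*$, by a $\mathrm{Fa}_{G^*}(d)$-open walk from $T_d$ to $\hat e$. By Lemma 1(2), this walk visits no omitted parent of $d$. It is therefore $\mathrm{Fa}(d)$-open, and $d$ relies on $e$ in $G$. This proves the first statement.

Fix an agent $i$. Reliance in $J_i$ implies reliance in $G$, so $J_i$ has sufficient recall. Let $(K_i,F_i)$ be the output of Algorithm 1 on $J_i$, with graph $J_i^*$.

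The edges of $F_i$ survive d-reduction of $J_i$. Indeed, while all of them are present, Lemma 1(1) shows that a shortest witness for $x\to d\in F_i$ is open given the current family of $d$ without $x$. So none of them can be the first to be deleted. We prove $K_i\subseteq K'$ and $F_i\subseteq F'$ in three steps.

*Step 1: edges $x\to d\in F_i$ where $x$ is not a decision of $i$.* Here $x$ is a chance node of $J_i$. By Theorem 1, in some parameterization every optimal strategy uses the edge. By Lemma 5 it is in $F'$.

*Step 2: decisions $d\in K_i$.* Add to $J_i$ a chance node $r$ that is a parent of every other node. It is a root and lies in every family, so it creates no reliance. The edges of $F_i$ still survive d-reduction. So does $r\to d$, because $r$ is a parent of a utility node descending from $d$. By Theorem 1, in some parameterization every optimal strategy uses $r\to d$.

Each value of $r$ determines a parameterization of $J_i$. If $d\notin K'$, Lemma 5 gives for each value an optimal strategy that is uniform at $d$. The other decisions observe $r$, so these strategies combine into an optimal strategy that does not use $r\to d$. Hence $d\in K'$.

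*Step 3: edges $e\to d\in F_i$ where $e$ is a decision of $i$.* Order the decisions of $i$ so that none relies in $G$ on an earlier one. Suppose that some such edge is missing from $F'$, and choose one with $d$ as late as possible. Take a witness $w$ for it, starting at a utility node $u$, and a directed path $\pi$ from $d$ to $u$, both in $J_i^*$.

By Lemmas 1(1) and 2, any edge of $I_i$ on $w$ or $\pi$ enters a decision later than $d$. It is in $F'$ by Step 1 and the choice of $d$. Thus $w$ and $\pi$ lie in $G[F']$.

If a parent $c$ of $d$ is a decision of $i$, then $c$ relies on $d$ in $G$ by Lemma 2. So $d$ does not rely on $c$, and $w$ uses no edge into $c$. This has two consequences. First, no collider $c$ of $w$ is a decision of $i$, so $c\to d\in F'$ by Lemma 1(1) and Step 1. Second, $w$ arrives at $e$ from a child of $e$. As $e$ is not a parent of $d$ in $G[F']$, extending $w$ to $\hat e$ shows that $d$ relies on $e$ in $G[F']$.

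Traced backwards from $e$, the walk $w$ follows arrows until it reaches $u$ or a collider $c$. In the latter case we can continue with $c\to d$ and $\pi$. So $u$ descends from $e$ in $G[F']$. The path formed by $\hat d\to d$ and $\pi$ avoids $\mathrm{Fa}(e)$, since $e$ is a parent of $d$ in $G$. Hence $e$ relies on $d$ in $G[F']$.

Both decisions are in $K_i$, and hence in $K'$ by Step 2. Their mutual reliance contradicts sufficient recall of the simplified game.

Finally, run Algorithm 1 on $G$. We claim that $K\subseteq\bigcup_iK_i$ and $R\subseteq\bigcup_iF_i$ throughout. While this holds, the view $H_i$ is a subgraph of $G[(F'\setminus I_i)\cup F_i]$. That graph is $J_i^*$ plus the other agents' utility nodes, which no witness of $i$ visits. Any decision or edge added for $i$ is therefore in $K_i$ or $F_i$. The claim follows, and with it the theorem. □

### 3.3 Algorithm complexity

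Because each decision keeps one blocking set for the whole run, no search ever has to be restarted. We keep one Bayes-ball search [Shachter 1998] per decision and resume it when an edge appears. Horn rules express this precisely.

**Theorem 5.** *Algorithm 1 can be implemented in $O(DE)$ time.*

*Proof.* One Bayes-ball search per decision finds the decisions on which it relies. Testing for cycles takes $O(D^2)$ more time, so line 1 costs $O(DE)$. We ignore agents without decisions, which leaves at most $D$ agents.

We use the following propositions.

- $\mathit{on}(i,v\to w)$: the edge is in $H_i$.
- $\mathit{desc}(d,v)$: $v$ descends from $d$ in its owner's view.
- $\mathit{live}(d)$: $d\in K$.
- $\mathit{down}(d,v)$: a $\mathrm{Fa}(d)$-open walk from $T_d$ in that view arrives at $v$ from a parent.
- $\mathit{up}(d,v)$: such a walk arrives at $v$ from a child, or $v\in T_d$.

For each decision $d$ with owner $i$, and each edge $v\to w$ of $G$, abbreviate $\mathit{on}(i,v\to w)$ to $\mathit{on}$ and take these rules.

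1. $\mathit{on}$ holds if the edge is not an information edge.
2. $\mathit{desc}(d,d)$ holds, and $\mathit{desc}(d,v)\wedge\mathit{on}\Rightarrow\mathit{desc}(d,w)$.
3. For $u\in\mathbf U_i$, $\mathit{desc}(d,u)$ implies $\mathit{live}(d)$ and $\mathit{up}(d,u)$. If $i$ is forgetful, $\mathit{up}(d,u)$ holds outright.
4. If $v\notin\mathrm{Fa}(d)$, then $\mathit{up}(d,v)\wedge\mathit{on}\Rightarrow\mathit{down}(d,w)$ and $\mathit{down}(d,v)\wedge\mathit{on}\Rightarrow\mathit{down}(d,w)$.
5. If $w\notin\mathrm{Fa}(d)$, then $\mathit{up}(d,w)\wedge\mathit{on}\Rightarrow\mathit{up}(d,v)$. If $w\in\mathrm{Fa}(d)$, then $\mathit{down}(d,w)\wedge\mathit{on}\Rightarrow\mathit{up}(d,v)$.
6. If $w=d$, each of $\mathit{up}(d,v)$ and $\mathit{down}(d,v)$ implies $\mathit{on}$. Also $\mathit{on}\wedge\mathit{live}(d)\Rightarrow\mathit{on}(j,v\to d)$ for every agent $j$.

Rules 4 and 5 list exactly the ways of extending an open walk by one edge. The others restate the definitions of views and targets and lines 4 and 5 of the algorithm. So the derivable propositions describe its final state.

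There are $O(DE)$ rules, each with at most two premises. Keep a count of the unproved premises of each rule, and process each proposition once, when it is first proved. This finds all derivable propositions in time linear in the number of rules [Dowling and Gallier 1984]. □

The *$k$-Cycle hypothesis* states that for each $\varepsilon>0$ there is a $k$ such that no word-RAM algorithm detects a $k$-cycle in an $m$-edge directed graph in time $O(m^{2-\varepsilon})$ (see [Probst Gutenberg et al. 2020]). A standard layering argument turns it into a matching lower bound.

**Theorem 6.** *Assume the $k$-Cycle hypothesis, and fix $0<\alpha\le1$ and $\varepsilon>0$. No algorithm computes $K^*$ in time $O(E^{1+\alpha-\varepsilon})$ on all graphs with $D\le E^\alpha$, even if each agent has one decision.*

*Proof.* We may assume $\varepsilon\le\alpha$. Fix $k$, and take a directed graph with $m$ edges and no isolated vertices. Color-coding [Alon et al. 1995] gives, in near-linear time, $O(\log m)$ colorings such that any $k$-cycle is colored $0,\dots,k-1$ in order by at least one of them.

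For each coloring, keep only the edges from a color to the next one modulo $k$. Redirect the edges entering each vertex $v$ of color $0$ to a new copy $v'$. The result is acyclic, and $v$ reaches $v'$ exactly when $v$ lies on a $k$-cycle colored in order.

Split the vertices of color $0$ into $O(m^{1-\alpha})$ groups of size at most $m^\alpha$. For each group, make each member $v$ the decision of a separate agent with utility node $v'$, and make all other vertices chance nodes. Add a disjoint path of $m$ edges between chance nodes, so that $m\le E\le2m$. There are no information edges, so $v\in K^*$ exactly when $v$ reaches $v'$.

The supposed algorithm would thus detect $k$-cycles in time $O(m^{2-\varepsilon}\log m)$ for every $k$, contrary to the hypothesis. □

## 4 AN EXAMPLE

A state $x$ is observed by $n$ advisers, who send messages $s_1,\dots,s_n$ to a judge. The judge sees only the messages and makes a ruling $r$. Every agent has one utility node, with parents $x$ and $r$. The state, the messages and the ruling each take three values.

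The algorithm of Antos and Pfeffer leaves this game unchanged. Pruning enables each edge $x\to s_j$, because $x$ is a parent of the adviser's utility node. It then enables $s_j\to r$, because of the path from $s_j$ through $x$ to the judge's utility node. The same path gives $s_j$ a signaling pattern, and $r$ has a direct effect. The game tree has $3^{n+2}$ leaves.

In Algorithm 1, the ruling becomes live at once. No message is live, so no adviser has a target or requests $x$. The judge's walks then reach $x$ but no message. The output is $K^*=\{r\}$ and $F^*=\emptyset$, and its tree has $9$ leaves. Solving it gives a babbling equilibrium of the original game [Crawford and Sobel 1982]. The containment in Theorem 3 can therefore be strict, with an exponential difference in size.

Now let $n=1$, and let one agent own both $s_1$ and $r$. She is forgetful. The output above would not be legitimate, since she may be paid for matching $r$ to $x$. With the larger targets, the algorithm requests $x\to s_1$ before $s_1$ is live. This creates a witness for $s_1\to r$, and both edges are kept.

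## 5 GIVING UP SUFFICIENT RECALL

Theorem 4 considers only competitors that preserve sufficient recall. Others can sometimes remove more, because an agent who plays deterministically can recompute an earlier action instead of remembering it (compare [van Merwijk et al. 2022, Section 3]). She may then keep either the action or the observation behind it, and her choice affects what other agents need to see. Exploiting this freedom is intractable.

**Theorem 7.** *It is NP-hard to decide whether a MAID graph has a legitimate simplification that eliminates at least one decision. This holds even with perfect recall and at most two decisions per agent.*

*Proof.* We reduce from 3-SAT. The graph has three parts.

- For each variable $v$, take a chance node $x_v$ and an agent with decisions $a_v,b_v$. Add the edges $x_v\to a_v$, $x_v\to b_v$ and $a_v\to b_v$. Her two utility nodes have parent sets $\{x_v,a_v\}$ and $\{a_v,b_v\}$.
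- For each occurrence $\ell$ of a literal of $v$, put $(h_\ell,o_\ell)=(x_v,a_v)$ if it is positive and $(a_v,x_v)$ if it is negative. Take a chance node $y_\ell$ with parent $h_\ell$. Take a new agent with one decision $c_\ell$, which observes $y_\ell$ and $o_\ell$, and one utility node with parents $c_\ell$ and $b_v$.
- Take a last agent with decision $z$ and utility node $u_z$. For each clause $(\ell_1,\ell_2,\ell_3)$, add the edges $z\to y_{\ell_1}$, $c_{\ell_1}\to y_{\ell_2}$, $c_{\ell_2}\to y_{\ell_3}$ and $c_{\ell_3}\to u_z$.

Suppose that the formula has a satisfying assignment. Delete $x_v\to b_v$ if $v$ is true, and $a_v\to b_v$ if it is false. Delete $y_\ell\to c_\ell$ for each true literal, and eliminate $z$. We check that, against any strategies respecting this simplification, each agent has a best response that respects it.

The agent of $v$ has an optimal strategy of the form $a_v=f(x_v)$, $b_v=g(a_v)=g(f(x_v))$. Either remaining edge into $b_v$ suffices to play it. For a true literal $\ell$, the only remaining parent of $b_v$ is $o_\ell$, and $y_\ell$ does not descend from $b_v$. So $y_\ell$ is independent of $b_v$ given $o_\ell$, and $c_\ell$ can ignore it. The agents of false literals keep all their edges. Every directed path from $z$ to $u_z$ has been cut, so the last agent is indifferent. The simplification is therefore legitimate.

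Conversely, let a legitimate $(K',F')$ eliminate a decision. Each decision other than $z$ is a parent of one of its owner's utility nodes, so it is in $K'$ by Lemma 5. Hence $z\notin K'$. We apply Lemma 5 three more times, with binary domains.

First, $b_v$ keeps at least one parent. Otherwise let $x_v$ be a fair bit and reward the events $a_v=x_v$ and $b_v=a_v$. The agent could secure both in the original game but not in the simplified one. Set $v$ true exactly when $x_v\to b_v\notin F'$. Then $h_\ell\to b_v\in F'$ for every false literal $\ell$ of $v$.

Second, $y_\ell\to c_\ell\in F'$ for every false literal. To see this, let $x_v$ and $a_v$ be independent fair bits, let $y_\ell$ and $b_v$ copy $h_\ell$, and reward the event $c_\ell=b_v$. The agent can secure it only by reading $y_\ell$.

Third, suppose that a clause has three false literals. Its whole path from $z$ to $u_z$ then lies in $G[F']$. Let each node on the path copy its predecessor. A uniform rule at $z$ is not optimal, contradicting Lemma 5. So the assignment satisfies the formula. □

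The simplification built from a satisfying assignment always has an equilibrium: fix optimal strategies for the variable agents and apply Nash's theorem to the rest. The problem thus remains NP-hard if the simplified game is required to have an equilibrium in every parameterization.

## 6 DISCUSSION

For games with forgetful agents we have proved legitimacy, the running time and the comparison with Antos and Pfeffer, but not maximality. Already for one forgetful agent, the question of which observations are needed is much more delicate [Carey et al. 2024]. With forgetful agents, the simplified game may also have no equilibrium, as may the original [Fox et al. 2023].

Legitimacy requires that simplification create no equilibria. It allows equilibria to be lost, and Milch and Koller note that all agents may prefer the lost ones. The informative equilibria of the advisers' game, when they exist, are lost in this way.

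Finally, the proof of Theorem 3 shows that every decision we keep has a reasoning pattern, so the pattern tests are not needed for simplification. Enumerating patterns in order to explain a game to a person is a separate task, which we do not address.

## 7 CONCLUSION & FUTURE WORK

Every MAID can be legitimately simplified in $O(DE)$ time, at least as far as by the reasoning-pattern algorithm. Within the class of games with sufficient recall, no method that reads only the graph can remove more, and under the $k$-Cycle hypothesis none can compute the same result polynomially faster. If the simplified game may leave that class, finding the best simplification is NP-hard. It remains to be seen how much more can be removed if only one equilibrium has to survive, and which further reductions for forgetful agents can be found within the same time bound.
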